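# When Can Optimality-Preserving Reward Shaping Explore?

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic motivation (IM) helps agents explore, but it can change which policies are optimal. Recent methods, including Action-Dependent Optimality-Preserving Shaping (ADOPS), convert intrinsic rewards into a form meant to leave those policies intact. How much exploration can survive such a conversion has been studied mainly by experiment. We answer this question for the tabular softmax actor-critic with generalized advantage estimation, at horizon $H$. If the critic does not bootstrap, every bounded, plug-and-play, optimality-preserving method needs $e^{\Omega(H/\log H)}$ episodes on a simple deterministic task. If the critic is fast relative to the actor, every bounded action-independent method needs $e^{\Omega(H)}$ episodes, even with bootstrapping. Bootstrapping and action-dependence together suffice. We introduce Cyclic Optimality-Preserving Shaping (COPS), which preserves optimality exactly in every episode and uses arbitrarily small rewards. At any critic speed, it makes the learner reproduce any other learning algorithm with polynomial slowdown. This gives an exponential separation between action-dependent and action-independent shaping. It also shows that preserving optimality does not by itself prevent reward hacking.

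## 1 Introduction

Agents in sparse-reward environments often depend on IM to find any reward (Bellemare et al., 2016; Burda et al., 2019). They may also learn to pursue the intrinsic reward and neglect the task. Potential-Based Reward Shaping (PBRS) addresses this by keeping the optimal policies fixed (Ng et al., 1999). Potential-Based Intrinsic Motivation (PBIM) and Generalized Reward Matching (GRM) extend the guarantee to history-dependent intrinsic rewards (Forbes et al., 2024a,b).

Forbes et al. (2025) found that these conversions lose much of the benefit of IM in Montezuma's Revenge. They argued that the shaping return must be allowed to depend on the agent's actions, and designed ADOPS accordingly. Their theorems concern which policies are optimal, so two questions remain. Can a reward that always preserves optimality solve hard exploration problems? Is action-dependence needed to do so?

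We study the tabular counterpart of the learner in their experiments: a softmax actor-critic with generalized advantage estimation, GAE($\lambda$). Our contributions are:

1. **Bootstrapping is necessary.** With $\lambda=1$, no bounded optimality-preserving method explores efficiently in unknown environments, whatever intrinsic reward it starts from (Theorem 4.1). The same holds with an exact critic.

2. **Action-dependence is necessary when the critic is fast.** For every $\lambda$, bounded action-independent shaping takes exponential time, even if it knows the environment (Theorem 4.3). This class contains PBRS, PBIM and GRM.

3. **Together they are sufficient.** For every $\lambda<1$, COPS simulates any learning algorithm with polynomial slowdown (Theorem 5.3). Any IM method can therefore be converted to an exactly optimality-preserving form with arbitrarily small loss in final return.

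For a fast critic and polynomially bounded parameters, the worst-case number of episodes is as follows.

| | Action-independent shaping | All optimality-preserving shaping |
|---|---|---|
| $\lambda=1$ | $e^{\Omega(H)}$ | $e^{\Omega(H/\log H)}$ |
| $\lambda<1$ | $e^{\Omega(H)}$ | polynomial |

## 2 Background and Related Work

### 2.1 Optimality-Preserving Shaping

PBRS has been extended to action-based advice (Wiewiora et al., 2003), changing potentials (Devlin & Kudenko, 2012) and episodic tasks (Grześ, 2017). Behboudian et al. (2022) and Lidayan et al. (2025) give methods that recover optimality in the original environment eventually. We study the stronger requirement that it hold in every episode.

Forbes et al. (2025, Theorem B.1) show that action-dependent shaping is a strictly larger class than GRM, using a rescaling of the extrinsic reward as their example. We separate the two classes in sample complexity, and rescaling is the only action-dependence that we need.

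A fixed potential acts like an initialization of the value function (Wiewiora, 2003). Khabibullaev & Dandekar (2026) measure the effects of fixed potentials on PPO. The survey of Bahrpeyma (2026) notes that existing theory says little about changing shaping signals combined with bootstrapping.

### 2.2 Exploration and Control of Gradient Learners

Polynomial guarantees are known for optimistic algorithms that use shaping (Asmuth et al., 2008; Gupta et al., 2022), and for policy optimization with bonuses (Cai et al., 2020; Agarwal et al., 2020). There, exploration comes from optimism, which changes the preferred policy during training.

Agarwal et al. (2021) and Li et al. (2021) prove negative results for exact policy gradients. Shaping can also control gradient *noise*, and noise affects exploration (Chung et al., 2021), so Theorem 4.1 must handle arbitrary adaptive, correlated noise. Its use of two indistinguishable chains is standard. Jabbari et al. (2017) use the same device for learners that may never favor a worse action.

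Reward-poisoning attacks steer learners without preserving optimality (Zhang et al., 2020). Our construction borrows from nonholonomic control the idea that a closed loop of inputs can produce net motion (Murray & Sastry, 1993). Raju & Krishnaprasad (2020) and Zhang et al. (2026) study the controllability of learning dynamics by related methods.

## 3 Preliminaries and Previous Methods

We consider undiscounted episodic MDPs with $S$ states, arranged in $H$ layers, and a fixed start state. Each state has at most $A$ actions. Following the usual terminal-reward convention (Puterman, 1994), no decision is made in the last layer: its states have one action. The rewards $r_h$ are nonnegative and sum to at most $1$ in each episode. Rewards and the transition kernel $P$ may be stochastic.

We write $\|\cdot\|$ for the sup norm, $\odot$ for the coordinatewise product, and $\Delta$ for a change over one episode.

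### 3.1 Shapers

Before each episode, a *shaper* fixes a rule using the past, the learner's parameters and private randomness. The rule computes a shaped reward $r'_h=r_h+F_h$ from the trajectory up to $s_{h+1}$, possibly with fresh randomness. An IM method combined with a conversion method is a shaper. Unless stated otherwise, shapers are *plug-and-play*: they learn about rewards and transitions only from trajectories.

Write $G'_h=\sum_{j\ge h}r'_j$. A shaper has **size** $B$ if $|G'_h|\le B$ always.

Let $Q'^*(x,a)$ be the optimal shaped action value after the within-episode history $x$. Following Forbes et al. (2025), a rule is **optimality-preserving** if
$$\operatorname*{argmax}_a Q'^*(x,a)=\operatorname*{argmax}_a Q^*(s,a)\quad\text{for every history $x$ ending in any state $s$.}$$

A rule is **action-independent** if the expectation of $\sum_{j\ge h}F_j$, given the history up to $s_h$, is the same for every way of acting from step $h$ onward. PBRS, PBIM and GRM obtain their guarantees from this property. A shaper has either property if all its rules do.

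### 3.2 The Learner

The learner has logits $\theta(s)$ and a critic $V(s)$, both initially zero. It plays $\pi(\cdot|s)=\operatorname{softmax}\theta(s)$, and $\pi_k$ denotes its policy in episode $k$. With $V(s_{H+1})=0$, it computes the GAE advantages (Schulman et al., 2016)
$$d_h=r'_h+V(s_{h+1})-V(s_h),\qquad \hat A_h=\sum_{j=h}^H\lambda^{j-h}d_j.$$
After the episode it updates, for every $h$,
$$\theta(s_h)\leftarrow\theta(s_h)+\eta\hat A_h\big(\mathbf 1_{a_h}-\pi(\cdot|s_h)\big),\qquad V(s_h)\leftarrow V(s_h)+\alpha\hat A_h. \tag{1}$$
The parameters $\eta>0$, $\alpha\in(0,1]$ and $\lambda\in[0,1]$ are fixed. The shaper influences the learner only through rewards. At $\lambda=1$ the learner is REINFORCE with a learned baseline, and for $\lambda<1$ it bootstraps.

## 4 Necessary Conditions For Efficient Exploration

Both lower bounds use a combination lock $M_u$, where $u\in\{0,1\}$ and $H\ge3$. The agent starts at $x_1$. At each $x_h$ with $h<H$ it has two actions:

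- *go* pays $0$ and leads to $x_{h+1}$;
- *quit* pays $(H-h)/(2H)$ and leads to a separate corridor of one-action, zero-reward states.

The goal $x_H$ pays $u$. The MDP is a deterministic tree with at most $H^2$ states.

In $M_0$, quitting beats going by at least $1/(2H)$ at every decision, under every continuation policy. In $M_1$, the optimal return is $1$, and any $1/4$-optimal policy reaches the goal with probability at least $1/2$. A bound on the probability of reaching the goal therefore also bounds the probability of learning such a policy, up to a factor of two.

### 4.1 Bootstrapping Is Necessary

**Theorem 4.1.** *Let $\lambda=1$, and take any shaper of size $B$. Suppose that in $M_0$, with probability at least $1-\delta$, none of its first $T$ rules makes a suboptimal action optimal. Then in $M_1$ the learner reaches the goal within $T$ episodes with probability at most*
$$\delta+C(1+\eta B)\,\frac{\log(HT)\,\log H}{H}, \tag{2}$$
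*where $C$ is an absolute constant.*

For $\eta B=O(1)$ and $\delta\le1/4$, success with probability $1/2$ thus requires $T=e^{\Omega(H/\log H)}$.

The shaper cannot give any logit a drift toward *go*. It can still gamble, by injecting noise that moves many logits together. The proof in Appendix A.1 shows that the gambles at different depths cannot be correlated strongly enough to open the lock. The result also survives several changes to the model.

**Proposition 4.2.** *The bound (2), with $\delta=0$, holds for shapers of size $B$ in each of these settings.*

*(a) The shaper is optimality-preserving, $\lambda$ is arbitrary, and $V$ is replaced by the exact shaped value function of the current policy.*

*(b) $\lambda=1$, and the shaper may know $M_1$, but every action with negative extrinsic advantage under the current policy has negative shaped advantage.*

*(c) $\lambda=1$, and the shaper guarantees only that, in every MDP and episode, policies maximizing the shaped return from the start state also maximize the extrinsic return. Here $M_1$ is replaced by a stochastic variant.*

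The sign property in (b) is the one that Forbes et al. (2025) derive for ADOPS with exact critics.

### 4.2 Action-Dependence Is Necessary

**Theorem 4.3.** *Let $\lambda\in[0,1]$, $B\ge1$ and $\eta\le\alpha/(256B^2H^5)$. Under any action-independent shaper of size $B$, even one that knows $M_1$, the learner reaches the goal within $T$ episodes with probability at most*
$$He^{-H^2/10}+T(3/4)^{H-1}.$$

The proof, in Appendix A.3, starts from an identity. Summing $d_j=\hat A_j-\lambda\hat A_{j+1}$ over $j\ge h$ and using (1) gives
$$\hat A_h=\big(G'_h-V(s_h)\big)-\frac{1-\lambda}{\alpha}\sum_{j>h}\Delta V(s_j). \tag{3}$$
Any bias from bootstrapping is therefore matched by movement of the critic downstream. If the critic stays bounded, the bias cancels to first order. The next section makes use of the second-order remainder.

## 5 COPS For Optimality-Preserving Exploration

Fix $\lambda<1$ and put $\kappa=\eta(1-\lambda)$. COPS uses rewards of the form
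$$r'_h=\beta r_h+\Phi_{h+1}-\Phi_h,\qquad \Phi_{H+1}=0, \tag{4}$$
where $\beta>0$ is constant throughout training and $\Phi_h$ is determined before $a_h$. Every shaped action value is then $\beta$ times the extrinsic one, minus $\Phi_h$. So every rule preserves optimality, in every MDP.

Before each episode, COPS chooses a bonus table $f(s,a)$ that vanishes at one-action states. Write
$$\bar f(s)=\sum_a\pi(a|s)f(s,a),\qquad f_h=f(s_h,a_h),\qquad \bar f_h=\bar f(s_h),\qquad f_0=0.$$
For $h\le H$ the potential is
$$\Phi_h=f_{h-1}-\lambda\bar f_h+w_h-V(s_h),\qquad w_h=2\beta(H-h+1)\operatorname{sgn}V(s_h). \tag{5}$$
The first term pays a bonus and takes it back one step later, as GRM does with delay one. The second removes the bonus's mean effect on earlier steps. The third pulls the critic toward zero, and the last hides the critic from the actor.

**Lemma 5.1.** *Under (4) and (5),*
$$\hat A_h=\bar f_h-f_{h-1}+(1-\lambda)\sum_{i=h}^H\lambda^{i-h}(f_i-\bar f_i)+e_h, \tag{6}$$
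*where $|e_h|\le4\beta H$. If $V(s_h)\ne0$, then $e_h\operatorname{sgn}V(s_h)\le-\beta$.*

*Proof.* Put $W_h=\Phi_h+V(s_h)$, so that $d_h=\beta r_h+W_{h+1}-W_h$ and $W_{H+1}=0$. Then
$$\hat A_h=\beta\sum_{j=h}^H\lambda^{j-h}r_j-W_h+(1-\lambda)\sum_{j=h+1}^H\lambda^{j-h-1}W_j.$$
Substituting (5) and using $f_H=0$ gives (6), with
$$e_h=\beta\sum_{j=h}^H\lambda^{j-h}r_j-w_h+(1-\lambda)\sum_{j=h+1}^H\lambda^{j-h-1}w_j.$$
The first term lies in $[0,\beta]$, and the last has magnitude at most $2\beta(H-h)$. Both claims follow. ∎

The difficulty is that $\Phi$ contains $V$, and $V$ accumulates every advantage that we create. To keep the rewards small, we must move the actor a long way while hardly moving the critic.

### 5.1 The Ideal Cycle

Give each state an *account* $X(s)$, a vector indexed by actions. It starts at zero and changes by $\pi(\cdot|s)\odot f(s,\cdot)$ at each visit to $s$. Equations (10) and (11) below will show two things, up to noise and the terms $e_h$. A visit changes $\theta(s)$ by $\kappa\,\pi\odot(f-\bar f)$, and the critic is a linear function of the accounts. We therefore want to move the logits while returning the account to zero.

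Fix a state with at least two actions, an integer $n$ and an amplitude $b>0$. The logits always sum to zero, by (1). We use two kinds of stroke, each lasting $n$ visits to the state.

- A **move** by a zero-sum vector $v$ sets $f(a)=v_a/(n\kappa\,\pi(a))$, using the current policy. Ideally it adds $v$ to $\theta$. It adds exactly $v/\kappa$ to $X$.
- A **hold** sets $f\equiv\pm b/n$. Ideally it leaves $\theta$ unchanged and adds $\pm b\pi$ to $X$.

Suppose that the logits are $\vartheta_0$, the account is a zero-sum vector $X_0$, and we wish to reach $\vartheta_2$. Define
$$q_2=\operatorname{softmax}\vartheta_2,\qquad q_1=q_2-\frac1b\Big(X_0+\frac{\vartheta_2-\vartheta_0}{\kappa}\Big). \tag{7}$$
The entries of $q_1$ sum to one. When they are positive, let $\vartheta_1$ be the zero-sum logits of $q_1$.

A **cycle** consists of a move by $\vartheta_1-\vartheta_0$, a positive hold, a move by $\vartheta_2-\vartheta_1$, and a negative hold. Ideally it ends at $\vartheta_2$ with account
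$$X_0+\frac{\vartheta_2-\vartheta_0}{\kappa}+b(q_1-q_2)=0. \tag{8}$$
Because the two holds take place at different policies, their difference pays for the net motion.

### 5.2 Steering From Samples

COPS runs cycles at all states with at least two actions, each state advancing only when it is visited. It needs no model of the environment.

**Theorem 5.2.** *Let $\lambda<1$, $B>0$, $\mu\in(0,1/A]$, $\xi,\delta\in(0,1)$ and $\bar T\ge1$. Suppose that before each episode a target policy $\bar\pi$ is chosen from the past, with all action probabilities at least $\mu$. There are a shaper of the form (4), of size $B$, and an integer $m$ with the following property.*

*In every MDP, with probability at least $1-\delta$, for all $k\le\bar T$ and all $s$: if $s$ has been visited at least $m$ times since the target last changed, then $\|\pi_k(\cdot|s)-\bar\pi(\cdot|s)\|_1\le\xi$.*

*Both $m$ and $1/(\eta\beta)$ are polynomially bounded in $S$, $A$, $H$, $1/\mu$, $1/\xi$, $1/(1-\lambda)$, $1/(\eta B)$ and $\log(\bar T/\delta)$, independently of $\alpha$.*

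*Proof.* We specify the shaper and bound the noise. We then show that the cycles follow their ideal paths, the critic stays small, and the logits reach the target.

**The shaper.** Set
$$b=\min\Big\{\frac{\xi}{4\kappa},\frac{B}{11SA}\Big\},\qquad \rho=\frac{\kappa^2b^2\mu}{64},\qquad \zeta=\frac{\rho\mu}{2},\qquad \sigma=\min\Big\{b,\frac{\zeta}{2\eta}\Big\},$$
$$L=\log\frac{4SA\bar T^2}{\delta},\qquad \varphi=\frac{42b}{n\mu},\qquad \beta=\frac{16L\varphi^2}{\sigma},$$
where $n$ is the least positive integer such that
$$8L\varphi\le\sigma\qquad\text{and}\qquad 40\eta H\beta n\le\zeta. \tag{9}$$
Since $\varphi\propto1/n$, $\beta\propto1/n^2$ and $\eta b\le1/(1-\lambda)$, both $n$ and $1/(\eta\beta)$ are polynomially bounded as claimed. We also have
$$2\zeta\le\rho\le\kappa b\le\tfrac14,\qquad H\beta\le\varphi\le b/8.$$

Before each episode, every state with at least two actions and no cycle in progress starts one. It takes $\vartheta_0$ and $X_0$ to be its actual logits and account. Let $\vartheta^*$ be the zero-sum logits of its current target. It obtains $\vartheta_2$ by moving from $\vartheta_0$ straight toward $\vartheta^*$, through distance $\min\{\rho,\|\vartheta^*-\vartheta_0\|\}$.

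The shaper *stops*, and uses $\Phi=0$ thereafter, if before some episode a cycle is undefined, $\|f\|>\varphi$, or $\|V\|>10SAb$. Its size is therefore always at most
$$\beta+2\varphi+2\beta H+10SAb\le11SAb\le B.$$

**Step 1: noise.** Fix a state $s$ in layer $h$ and an episode before the shaper stops. Let $I=\mathbf 1\{s_h=s\}$ and $g=\mathbf 1_{a_h}-\pi(\cdot|s_h)$. Define $N^\theta$ and $N^V$ by
$$\Delta\theta(s)=I\big[\kappa\,\pi(\cdot|s)\odot(f(s,\cdot)-\bar f(s))+\eta e_hg\big]+\eta N^\theta, \tag{10}$$
$$\frac{\Delta V(s)}{\alpha}=\sum_a\Delta X(s,a)-\sum_{s^-,a}P(s|s^-,a)\,\Delta X(s^-,a)+Ie_h+N^V. \tag{11}$$
Here $s^-$ ranges over the previous layer.

Let step $i$ reveal $(a_i,r_i,s_{i+1})$. By (6), each coordinate of $N^\theta$ and $N^V$ is a sum of terms $Y_i-\mathbb E[Y_i\mid\text{past}]$, as follows.

- For $N^\theta$, take $Y_h=I\big(\bar f_h-f_{h-1}+(1-\lambda)(f_h-\bar f_h)\big)g$. Its conditional mean is $I(1-\lambda)\,\pi\odot(f-\bar f)$. For $i>h$, take $Y_i=I(1-\lambda)\lambda^{i-h}(f_i-\bar f_i)g$, which has conditional mean zero.
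- For $N^V$, take $Y_{h-1}=-If_{h-1}$. Its conditional mean is the term containing $P$ in (11). For $i\ge h$, take $Y_i=I(1-\lambda)\lambda^{i-h}(f_i-\bar f_i)$, which has conditional mean zero.

In each coordinate $\sum_i|Y_i|\le4\varphi I$, and so $\sum_iY_i^2\le16\varphi^2I$. After the shaper stops, set all these terms to zero.

Take $t=\pm L/\sigma$. Then $|tY_i|\le1/2$ by (9). The standard inequality $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, shows that
$$\exp\Big(t\sum(Y_i-\mathbb E[Y_i\mid\text{past}])-t^2\sum Y_i^2\Big)$$
is a supermartingale, from any starting episode. Apply Markov's inequality, and take a union bound over signs, coordinates and intervals. With probability at least $1-\delta$, every noise coordinate $N$ at every state $s$ satisfies
$$\Big|\sum_{k\in\mathcal I}N_k\Big|\le\sigma+\beta\cdot\#\{\text{visits to $s$ during }\mathcal I\} \tag{12}$$
for every interval $\mathcal I\subseteq[1,\bar T]$.

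Assume (12) from now on. Steps 2 and 3 show that if the shaper has run without stopping through episode $k-1<\bar T$, then it does not stop before episode $k$.

**Step 2: cycles.** Fix a state, and let $\mathcal D$ be the set of zero-sum logits whose softmax has all entries at least $\mu$. This set is convex because log-softmax is concave. It contains $0$ and every target, and its elements have norm at most $\log(1/\mu)$.

We use two elementary facts. Changing the logits by $v$ changes the softmax by at most $\|v\|$ in $\ell_1$. It changes each probability by a factor of at most $e^{2\|v\|}$.

We claim that every cycle starts with
$$\operatorname{dist}(\vartheta_0,\mathcal D)\le1,\qquad \sum_aX_0(a)=0,\qquad \|X_0\|\le2b\zeta. \tag{13}$$
This holds initially. Suppose it holds for the current cycle. Then
$$\|\vartheta^*-\vartheta_0\|\le2\log(1/\mu)+1\le2/\mu,$$
so $\vartheta_2$ is at least a fraction $\rho\mu/2=\zeta$ of the way to $\vartheta^*$. Convexity gives $\operatorname{dist}(\vartheta_2,\mathcal D)\le1-\zeta$. In particular, every entry of $q_2$ is at least $\mu/8$. By (7),
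$$\|q_1-q_2\|\le2\zeta+\frac{\rho}{\kappa b}\le\frac{\kappa b\mu}{32}.$$
Hence $|q_1(a)/q_2(a)-1|\le\kappa b/4$ for all $a$, and the cycle is defined. Taking logarithms and centering gives $\|\vartheta_1-\vartheta_2\|\le\kappa b$. It follows that $\|\vartheta_1-\vartheta_0\|\le2\kappa b$.

The term containing $\kappa$ in (10) equals $v/n$ at each visit of a move and zero at each visit of a hold, whatever the actual policy is. A cycle has $4n$ visits. By Lemma 5.1, (12) and (9), the logits therefore differ from their ideal path by at most
$$\eta(\sigma+4n\beta+16n\beta H)\le\zeta. \tag{14}$$
They stay within $1+\kappa b+\zeta\le3/2$ of $\mathcal D$. All action probabilities are thus at least $\mu/21$, which gives $\|f\|\le\varphi$.

At any point in the cycle, the moves have contributed at most $2b$ to the account in norm, and the holds at most $b$. Hence
$$\|X(s)\|\le4b\quad\text{at all times.} \tag{15}$$

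At the end of the cycle, the logits are within $\zeta$ of $\vartheta_2$, and so within $1$ of $\mathcal D$. The account again sums to zero. By (14), each hold differs from its ideal contribution by at most $b\zeta$, so (8) gives $\|X\|\le2b\zeta$. This proves (13) for the next cycle.

**Step 3: the critic.** Lemma 5.1 gives $|\hat A_h|\le4\varphi+4\beta H\le b$. Suppose $V(s)>0$, and consider the last time it became positive. Its value was then at most $b$.

Sum (11) over the episodes since that time. By (15), the accounts contribute at most $8SAb$. Each visit contributes $e_h\le-\beta$, which cancels the per-visit allowance in (12). Since $\alpha\le1$,
$$V(s)\le b+8SAb+\sigma\le10SAb.$$
The case $V(s)<0$ is symmetric. So the shaper does not stop during the first $\bar T$ episodes.

**Step 4: progress.** After the target changes, the cycle in progress ends within $4n$ visits. Each later cycle that starts farther than $\rho$ from $\vartheta^*$ reduces the distance by at least $\rho-\zeta\ge\rho/2$.

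A cycle that starts within $\rho$ of $\vartheta^*$ has $\vartheta_2=\vartheta^*$. It stays within $\kappa b+\zeta\le\xi$ of $\vartheta^*$, and it ends within $\zeta\le\rho$. The initial distance is at most $2/\mu$, so
$$m=4n\big(\lceil4/(\mu\rho)\rceil+1\big)$$
suffices. ∎

### 5.3 Converting Any Exploration Method

Let $\mathcal L$ be any algorithm that plays $N\ge1$ episodes, each with a Markov policy, and then outputs a Markov policy $\pi_{\rm out}$. For example, $\mathcal L$ may be PPO trained with an unconverted intrinsic reward.

**Theorem 5.3.** *Let $\lambda<1$, $\eta>0$, $\alpha\in(0,1]$, $B>0$, $\varepsilon,\delta\in(0,1)$ and $T'\ge1$. There are an optimality-preserving shaper of the form (4), of size $B$, and an integer $T$ with the following property. In every MDP, the shaped run can be coupled with a run of $\mathcal L$ so that, with probability at least $1-\delta$:*

1. *the $N$ trajectories of $\mathcal L$ occur, in order, among the learner's first $T$ episodes;*
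2. *for all $T\le k\le T+T'$, the trajectory distributions of $\pi_k$ and $\pi_{\rm out}$ are within $\varepsilon$ in total variation.*

*Both $T$ and $1/(\eta\beta)$ are at most*
$$\operatorname{poly}\Big(N,S,A,H,\frac1\varepsilon,\frac1\delta,\frac1{1-\lambda},\frac1{\eta B},\log T'\Big).$$

*Proof.* Apply Theorem 5.2 with $\xi=\varepsilon\delta/(16NH)$, $\mu=\xi/A$ and failure probability $\xi$. Use $N+1$ blocks of $\lceil Sm/\xi\rceil$ episodes, and let $T$ be their total length. Choose $\bar T\ge T+T'$. This is possible within the stated bound because $T$ grows only polylogarithmically in $\bar T$.

The shaper runs a copy of $\mathcal L$. Let $\pi^{(i)}$ be the policy that the copy requests for its $i$th episode, and let $\pi^{(N+1)}$ be its output. The target in block $i$ is $(1-\xi)\pi^{(i)}+\xi\cdot\text{uniform}$. After block $i\le N$, the shaper gives the copy a uniformly chosen trajectory from that block, with its extrinsic rewards. The last target is kept after time $T$.

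Call a state *settled* once it has been visited $m$ times since the latest block began. Call an episode *accurate* if the conclusion of Theorem 5.2 holds at all settled states. This is determined before the episode starts. With probability at least $1-\xi$, all episodes up to $\bar T$ are accurate.

For episode $k$ in block $i$, let $u_k$ and $u_k^*$ be the probabilities of meeting an unsettled state under $\pi_k$ and $\pi^{(i)}$, respectively. If $k$ is accurate, the two trajectories can be coupled to agree up to the first unsettled state, except with probability $2H\xi$. Hence
$$u_k^*\le u_k+2H\xi,\qquad \operatorname{TV}(\pi_k,\pi^{(i)})\le2H\xi+\min\{u_k,u_k^*\}, \tag{16}$$
where TV compares trajectory distributions.

At most $Sm$ episodes of a block meet an unsettled state. The average of $\mathbb Eu_k$ over a block is therefore at most $\xi$. The index sampled from a block is independent of the play in that block. Given this index and the history before it, couple the sampled trajectory maximally with a trajectory of $\pi^{(i)}$. By (16), this fails with overall probability at most $2H\xi+\xi+\xi\le4H\xi$.

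Repeating this in each block couples the copy with a true run of $\mathcal L$, except with probability $4NH\xi\le\delta/4$. This gives the first claim.

From the start of the last block, $u_k^*$ is nonincreasing. Averaging the first inequality in (16) over that block gives $\mathbb Eu_T^*\le4H\xi$. So $u_T^*\le\varepsilon/2$, except with probability $8H\xi/\varepsilon\le\delta/2$. The second inequality in (16) now gives the second claim. The total failure probability is at most $\delta/4+\delta/2+\xi\le\delta$. ∎

**Corollary 5.4.** *For every $\lambda<1$, all step sizes and every $B>0$, there is an optimality-preserving shaper of size $B$ under which, in every MDP, $\pi_T$ is $\varepsilon$-optimal with probability at least $1-\delta$, where*
$$T=\operatorname{poly}\big(S,A,H,1/\varepsilon,1/\delta,1/(1-\lambda),1/(\eta B)\big).$$

*Proof.* UBEV (Dann et al., 2017) plays Markov policies. With probability at least $1-\delta$, at most $N_0=\operatorname{poly}(S,A,H,1/\varepsilon,\log(1/\delta))$ of them fail to be $\varepsilon$-optimal. Let $\mathcal L$ run UBEV for $\lceil N_0/\delta\rceil$ episodes and output one of its policies uniformly at random. Returns lie in $[0,1]$, so total variation bounds the difference in value. Apply Theorem 5.3, and rescale $\varepsilon$ and $\delta$. ∎

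**The separation.** Fix $\lambda<1$ and $\alpha$, and take $B=1$ and $\eta=\alpha/(256H^5)$. With this learner and this size bound, COPS solves $M_1$ in $\operatorname{poly}(H)$ episodes without prior knowledge. By Theorem 4.3, every action-independent shaper needs $e^{\Omega(H)}$ episodes, even with full knowledge.

Theorem 4.3 needs some restriction on the step sizes and reward size. Dividing the COPS rewards by $\beta$ and multiplying $\eta$ by $\beta$ leaves all policies unchanged. The result is a purely potential-based shaper of size $B/\beta$, for a different learner.

**Reward hacking.** Theorem 5.3 also reproduces the failures of $\mathcal L$. If an intrinsic reward leads $\mathcal L$ to watch a noisy TV, the converted reward leads the actor-critic to do the same. The dependence on $T'$ is polylogarithmic, so this can last for exponentially many episodes at a fixed, inverse-polynomial value of $\eta\beta$. Throughout that time, the shaped reward ranks all policies correctly.

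## 6 Conclusion

For a softmax actor-critic with a fast critic, bounded optimality-preserving shaping can explore efficiently in every MDP exactly when the critic bootstraps and the shaping may be action-dependent. This proves a precise form of the thesis of Forbes et al. (2025), and identifies bootstrapping as a second requirement.

Our results concern tabular, undiscounted, episodic learning. The polynomial for COPS has high degree, and the shaper itself runs the exploration algorithm, so we do not propose it as a practical method. The lower bounds do not cover methods that violate optimality temporarily, which can include ADOPS with inaccurate critics. We do not know whether the factor $\log H$ in Theorem 4.1 can be removed.

## Impact Statement

Preservation of optimal policies is sometimes treated as evidence that a shaping scheme is safe. Our results show that, for adaptive shaping, such evidence must also account for the learning algorithm.

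## A Additional Proofs

In the lock, write
$$z_h=\theta(x_h,\text{go})-\theta(x_h,\text{quit}),\qquad p_h=\frac1{1+e^{-z_h}},\qquad g_h=\mathbf 1\{a_h=\text{go}\}-p_h.$$
By (1), a visit to $x_h$ changes $z_h$ by $2\eta\hat A_hg_h$. Let $\mathcal F_k$ contain everything known at the start of episode $k$, including its rule. Then
$$\mathbb E\big[(G'_h-V(x_h))g_h\,\big|\,\mathcal F_k,\ s_h=x_h\big]=p_h(1-p_h)\big(Q'^{\pi_k}(x_h,\text{go})-Q'^{\pi_k}(x_h,\text{quit})\big). \tag{17}$$

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Suppose each $z_h$ starts at zero, changes only when $x_h$ is visited, and then satisfies $|\Delta z_h|\le K|g_h|$. Let $\tau_0$ be a stopping time such that $\mathbb E[\Delta z_h\mid\mathcal F_k]\le0$ for all $h$ and all $k<\tau_0$. Then the probability of reaching $x_H$ in some episode $k\le T$ with $k<\tau_0$ is*
$$O\big((1+K)\log(HT)\log H/H\big).$$

*Proof.* Put $\ell=\log(HT)\ge1$. We may assume $K\le H$ and $\ell\le\frac12(H-1)\log2$, since otherwise the bound is trivial.

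Let $c_h=-\log p_h$ and $C_h=c_1+\dots+c_h$. Episode $k$ visits $x_h$ with conditional probability at most $e^{-C_{h-1}(k)}$. Let $\tau$ be the smallest of $\tau_0$, $T+1$, and the first $k$ with $C_{H-1}(k)\le\ell$. Episodes before $\tau$ reach the goal with total probability at most $Te^{-\ell}=1/H$. It therefore suffices to bound $\Pr(C_{H-1}(\tau)\le\ell)$.

**Martingale minorants.** As a function of $z_h$, the cost $c_h$ is convex, decreasing and $1$-Lipschitz. So $\mathbb E[c_h(k+1)\mid\mathcal F_k]\ge c_h(k)$ for $k<\tau$. Define $Y_h(1)=\log2$ and
$$Y_h(k+1)=Y_h(k)\,\frac{c_h(k+1)}{\mathbb E[c_h(k+1)\mid\mathcal F_k]}\qquad(k<\tau),$$
and freeze $Y_h$ at $\tau$. This is a positive martingale. The ratio $Y_h/c_h$ is nonincreasing up to $\tau$, so $Y_h\le c_h$ and $\Delta Y_h\le(\Delta c_h)_+$ there. In particular, $Y_h$ increases only when $x_h$ is visited, and then by at most $K$.

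**Maxima.** Let $Y_h^*(k)$ be the running maximum, and write $Y_h^*=Y_h^*(\tau)$. The maximal inequality gives $\Pr(Y_h^*\ge y)\le1/y$.

For a second tail bound, take $y=\ell+v$ with $v\ge0$. Except with probability $Te^{-y}\le e^{-v}$, the action *go* is never chosen at $x_h$ while $c_h>y$. In that case $c_h$ crosses $y$ by a jump of at most $K$. While above $y$, it changes by at most $Kp_h\le Ke^{-y}$ per episode, so it never exceeds $y+2K$.

With $R=\ell+2K$, we thus have $\Pr(Y_h^*>R+v)\le e^{-v}$. Integrating the two tail bounds gives
$$\mathbb EY_h^*\le2+\log R,\qquad \mathbb E(Y_h^*)^2\le6R. \tag{18}$$

**Covariances.** Let $Z_h=Y_1+\dots+Y_h$ and $D_k=Y_h^*(k+1)-Y_h^*(k)\in[0,K]$. Since $Z_{h-1}$ is a nonnegative martingale,
$$\operatorname{Cov}\big(Z_{h-1}(\tau),Y_h(\tau)\big)\le\mathbb E\big[Z_{h-1}(\tau)(Y_h^*-\log2)\big]=\sum_{k\le T}\mathbb E\big[Z_{h-1}(k+1)D_k\big].$$

If $D_k>0$, then $k<\tau$ and $x_h$ was visited, so *go* was chosen at every $j<h$. For those $j$,
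$$c_j(k+1)\le c_j(k)+K(1-p_j(k))\le(1+K)c_j(k).$$
Hence $Z_{h-1}(k+1)\le(1+K)C_{h-1}(k)$ whenever $D_k>0$.

Episodes with $C_{h-1}(k)\le\ell$ contribute at most $(1+K)\ell\,\mathbb EY_h^*$ to the sum. For the others, the bound on the visit probability gives a total contribution of at most
$$T(1+K)K\sup_{x\ge\ell}xe^{-x}=(1+K)\ell K/H\le(1+K)\ell.$$
By (18), the covariance is at most $(1+K)\ell(3+\log R)$.

Since $R\le\min\{3H,\,2(1+K)\ell\}$, it follows that
$$\operatorname{Var}Z_{H-1}(\tau)\le H\big[6R+2(1+K)\ell(3+\log R)\big]=O\big(H(1+K)\ell\log H\big).$$
The mean of $Z_{H-1}(\tau)$ is $(H-1)\log2\ge2\ell$, and $Z_{H-1}(\tau)\le C_{H-1}(\tau)$. Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 4.1.* The runs in $M_0$ and $M_1$ agree until the goal is first reached, so we may work in $M_0$. Let $\tau_0$ be the first episode whose rule makes *go* optimal at some $x_h$. Then $\Pr(\tau_0\le T)\le\delta$.

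No decision follows *quit*. So for $k<\tau_0$,
$$Q'^{\pi_k}(x_h,\text{go})\le Q'^*(x_h,\text{go})<Q'^*(x_h,\text{quit})=Q'^{\pi_k}(x_h,\text{quit}).$$
At $\lambda=1$ we have $\hat A_h=G'_h-V(s_h)$, so (17) gives the drift condition of Lemma A.1. Each critic value is a convex combination of zero and shaped returns, so $|\hat A_h|\le2B$. Apply the lemma with $K=4\eta B$. ∎

### A.2 Proof of Proposition 4.2

(a) With an exact critic, all later TD errors have conditional mean zero. So (17) holds with $\hat A_h$ in place of $G'_h-V(x_h)$. Also, $\hat A_h$ is a convex combination of the quantities $G'_h-G'_j+V(s_j)-V(s_h)$ for $j>h$, so $|\hat A_h|\le4B$. The preceding proof applies with $K=8\eta B$.

(b) We may assume that $H$ is large. Until $x_{\lceil H/2\rceil}$ is first reached, the policy from that state onward is uniform. At earlier states, *go* then leads to the goal with probability at most $2^{-\lfloor H/2\rfloor}<1/(2H)$. It therefore has negative extrinsic advantage, and hence negative shaped advantage. Apply (17) and Lemma A.1 to the first half of the lock.

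(c) Let $q=4^{-H}$, and multiply all quitting rewards by $q$. With probability $q$, let *go* at $x_h$ lead instead to a separate hidden corridor with final reward $y_h$. The variants of $M_0$ and $M_1$ have all $y_h=0$.

Let $M^{(1)}$ be the variant of $M_0$. For $2\le j<H$, let $M^{(j)}$ differ from it only in that $y_{j-1}=1$. Quitting pays less than $q/2$, while $q(1-q)^H\ge q/2$. Every optimal policy in $M^{(j)}$ therefore goes until $x_j$ and quits there.

In $M^{(j)}$, the shaper's guarantee thus forces $Q'^*(x_j,\text{go})<Q'^*(x_j,\text{quit})$. For a given rule, these two values are the same in $M^{(j)}$ and $M^{(1)}$, since the MDPs agree from $x_j$ onward. The runs in all the $M^{(j)}$ agree until a hidden corridor is entered.

So in $M^{(1)}$ the inequality holds for all $j$ and all $k\le T$, except with probability $THq$. This is $O(1/H)$ when $T\le2^H$, and (2) is trivial for larger $T$. Lemma A.1 used only upper bounds on visit probabilities, so the proof of Theorem 4.1 applies. ∎

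### A.3 Proof of Theorem 4.3

Modify the run as follows. When the goal is first reached, subtract $1$ from the last reward given to the learner, perform the update, and freeze the process. This does not change the time of first arrival. The modified rewards are an action-independent shaping of $M_0$, of size at most $2B$. The right side of (17) is therefore at most $-p_h(1-p_h)/(2H)$.

Each modified reward has magnitude at most $4B$. The critic's target $R_h=V(s_h)+\hat A_h$ satisfies
$$R_h=r'_h+(1-\lambda)V(s_{h+1})+\lambda R_{h+1}.$$
By induction, targets and critic values in layer $h$ have magnitude at most $4B(H-h+1)$. Put $\Gamma=8BH$. Then $|V|$, $|\hat A_h|$ and $|G'_h-V(s_h)|$ are all at most $\Gamma$.

Fix $h$ and drop it from the notation. Let $U_{\rm go}$ and $U_{\rm quit}$ be the sums of $V$ over the states below the two actions at $x_h$. Then $|U_{\rm go}|+|U_{\rm quit}|\le H^2\Gamma$. With $\omega=2\eta(1-\lambda)/\alpha$, the hypothesis gives
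$$\omega\le\frac1{2H^3\Gamma^2},\qquad \eta\le\frac1{4H^3\Gamma^2}.$$

Following the perturbed Lyapunov method (Kushner & Yin, 2003), define
$$\psi=z+\omega\big[(1-p)U_{\rm go}-pU_{\rm quit}\big].$$
Then $\psi$ starts at zero and $|\psi-z|\le1/2$. Because the MDP is a tree, $\psi$ changes only when $x_h$ is visited. On such a visit, (3) gives
$$\Delta z=2\eta(G'-V)g-\omega\big[(1-p)\Delta U_{\rm go}-p\,\Delta U_{\rm quit}\big].$$
Writing $U^+$ for the updated sums, we obtain
$$\Delta\psi=2\eta(G'-V)g-\omega\,\Delta p\,(U_{\rm go}^++U_{\rm quit}^+).$$

Since $|\Delta p|\le|\Delta z|/4\le\eta\Gamma|g|/2$, the last term has magnitude at most $\eta|g|/(4H)$. Conditional on the past and the visit, $\mathbb E|g|=2p(1-p)$ and $\mathbb Eg^2=p(1-p)$. Hence
$$\mathbb E\Delta\psi\le-\frac{\eta\,p(1-p)}{2H},\qquad |\Delta\psi|\le3\eta\Gamma|g|.$$

Take $t=H^2/5$. Then $|t\Delta\psi|\le1$ and $9t\eta\Gamma^2\le1/(2H)$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
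$$\mathbb Ee^{t\Delta\psi}\le1+t\eta\,p(1-p)\Big(9t\eta\Gamma^2-\frac1{2H}\Big)\le1.$$
So $e^{t\psi}$ is a supermartingale, and
$$\Pr(z\text{ ever reaches }1)\le\Pr(\psi\text{ ever reaches }1/2)\le e^{-H^2/10}.$$

Take a union bound over $h$. An episode that starts with every $z_h<1$ has every $p_h<3/4$, so it reaches the goal with probability at most $(3/4)^{H-1}$. Summing over the $T$ episodes proves the theorem. ∎
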